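# THE OPTIMAL RUNNING TIME EXPONENT FOR APPROXIMATING NONDOMINATED SETS OF SMOOTH NONCONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex multiobjective problems with $n$ variables in a box and $m$ objectives. The objective and constraint functions are of class $C^k$ with known derivative bounds, the dimensions are fixed, and time is counted in a unit-cost real number model. We show that the nondominated set can be approximated to accuracy $\varepsilon$ in total time $O(\varepsilon^{-n/k}+\varepsilon^{-\min\{m-1,n\}})$, with an extra polylogarithmic factor only if $n=k(m-1)$ or $n<m-1$. Both terms are necessary for deterministic algorithms. The first is the worst-case cost of one global optimization, and the second is the worst-case size of the output. The computed points are feasible for box constraints and for convex constraints with a known Slater point, and feasible up to $\varepsilon$ in general. The main tool is a branch-and-bound scheme which merges scalarizations that have become equivalent on a box. It applies to every semialgebraic family of lower semicontinuous scalarizations and also yields a fast discarding test.

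**Key words.** multiobjective optimization, global optimization, branch-and-bound algorithm, parametric optimization, complexity, semialgebraic geometry

**AMS subject classifications.** 90C26, 90C29, 90C60, 14P10

## 1. Introduction.

The nondominated set of a multiobjective optimization problem (MOP) can be approximated by solving one scalarized problem for each of many parameter values [21]. If the objectives are nonconvex, each of these problems requires a global search over the same feasible set. Multiobjective branch-and-bound methods were developed to avoid this repetition. In this paper we determine how much of it can be avoided in the worst case.

Fernández and Tóth [12] gave an interval branch-and-bound method for two objectives. Niebling and Eichfelder [19] treated any number of twice differentiable objectives and computed $(\varepsilon,\delta)$-efficient sets in finite time. Their discarding test compares a convex relaxation of the image of a box with a list of local upper bounds [13], and it uses Benson cuts [2] to save some of these comparisons. Eichfelder, Kirst, Meng, and Stein [11] developed a general framework which terminates with an enclosure of the nondominated set. See [10, 25] for recent accounts of enclosures and their quality measures.

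Less is known about running times. The worst-case bounds for front reconstruction in [7, 15] concern stationarity instead of global optimality. For strongly convex objectives, the front can be traced by path following after one initial solve [4]. For a single nonconvex $C^k$ function of $n$ variables, the worst-case number of evaluations is of order $\varepsilon^{-n/k}$ [18]. This many evaluations also suffice for an MOP, since they give a piecewise polynomial model of each objective. The difficulty is to extract the nondominated set from the model. For two objectives one can use algorithms for lower envelopes of curves, but envelopes of surfaces can have superlinear complexity [24].

A direct count for $k=2$ shows where the time goes. There are of order $\varepsilon^{-(m-1)}$ scalarizations, and solving them separately gives the bound $\varepsilon^{-n/2}\cdot\varepsilon^{-(m-1)}$. A common tree has of order $\varepsilon^{-n/2}$ final boxes. Even if each box is compared only with the reference points near its image, there are of order $\varepsilon^{-(n+m-1)/2}$ comparisons.

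We show that the two costs add instead of multiplying. For fixed dimensions, known derivative bounds, and the real number model of section 2, the nondominated set can be approximated in time
$$O\big(\varepsilon^{-n/k}+\varepsilon^{-(m-1)}\big),$$
up to a polylogarithmic factor if $n=k(m-1)$. For example, for $k=2$, $n=6$, and $m=3$ the two counts above give $\varepsilon^{-5}$ and $\varepsilon^{-4}$, whereas the true complexity is $\varepsilon^{-3}$, the same as for one objective. Together with a grid search for $m-1>n$, this determines the optimal exponent of deterministic algorithms for all $n$, $m$, and $k$ (Theorem 6.3). We know of no earlier algorithm which attains this exponent for general $m$.

The bound is a case of a more general theorem. Any list of problems from a $d$-parameter semialgebraic family of lower semicontinuous scalarizations can be solved with backward error $\varepsilon$ in time $O(\varepsilon^{-n/k}+\varepsilon^{-d})$ plus constant time per problem, again up to a polylogarithmic factor if $n=kd$ (Theorem 4.4). No constraint qualification or nondegeneracy is needed. For box constraints, and for convex $C^k$ constraints with a known Slater point, we also compute $(\varepsilon,\delta)$-efficient sets at an additional cost of $O(\delta^{-n})$, up to logarithms.

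The idea is as follows. On a box of side length $r$, the objectives differ from a known polynomial by a remainder of size $r^k$. Moving a point by a fraction $\eta$ of the box changes this remainder by only $O(\eta r^k)$. Hence two scalarizations can be merged if their relaxed sublevel sets agree up to the fraction $\eta=\varepsilon/r^k$. We prove that this leaves $O(\eta^{-d})$ classes, however degenerate the polynomial is. The work on all boxes of side length $r$ is then of order $r^{-n}(r^k/\varepsilon)^d$, which is largest at the root or at the leaves.

This balance between small boxes and coarse parameters is borrowed from butterfly algorithms for oscillatory sums [6, 16]. Our bound on the number of classes rests on a talweg argument as in [8, 14], which is close to the reparametrization step in [5, 22]. The explicit merging rule that we give for $k=2$ rounds slacks geometrically, in the spirit of [1, 20].

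Section 2 fixes the setting. Section 3 develops the merging rule and the algorithm, and section 4 analyzes them. Exact feasibility is treated in section 5 and optimality in section 6. Section 7 lists the questions that remain open.

## 2. Basics of multiobjective optimization and semialgebraic geometry.

Let $X=[0,1]^n$, let $e$ be the all-ones vector, and read inequalities between vectors componentwise. We write $\|\cdot\|$ for the maximum norm and $|\cdot|_1$ for the $\ell_1$-norm. Fix an integer $k\ge1$. We call a map $F\colon X\to\mathbb R^N$ *admissible* if it is of class $C^k$ and all partial derivatives of orders $0,\dots,k$ of its components are bounded by $1$ in absolute value. Any $C^k$ map on a box with known derivative bounds becomes admissible after scaling.

We study the problem
$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in M:=\{x\in X\mid g(x)\le0\},$$
where $F=(f,g)\colon X\to\mathbb R^m\times\mathbb R^q$ is admissible, $m\ge2$, $q\ge0$, and $M\neq\emptyset$. A point $\bar x\in M$ is *$\varepsilon$-efficient* if no $x\in M$ satisfies $f(x)\le f(\bar x)-\varepsilon e$ and $f(x)\ne f(\bar x)-\varepsilon e$. For $\varepsilon=0$ it is called *efficient*. As $M$ is compact, every $x\in M$ admits an efficient $\bar x$ with $f(\bar x)\le f(x)$.

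**Definition 2.1.** *Let $\varepsilon,\delta>0$, and let $\mathcal A\subseteq X$ be finite.*

(i) *$\mathcal A$ is an $\varepsilon$-front if*

- (a) *$g(\hat x)\le\varepsilon e$ for all $\hat x\in\mathcal A$;*
- (b) *for every $x\in M$ there is an $\hat x\in\mathcal A$ with $f(\hat x)\le f(x)+\varepsilon e$;*
- (c) *there are no $x\in M$ and $\hat x\in\mathcal A$ with $f(x)\le f(\hat x)-\varepsilon e$.*

(ii) (See [19].) *$\mathcal A$ is an $(\varepsilon,\delta)$-efficient set if its points are $\varepsilon$-efficient and every efficient point is within distance $\delta$ of $\mathcal A$.*

An $\varepsilon$-front contained in $M$ consists of $\varepsilon$-efficient points and encloses the upper image:
$$f(\mathcal A)+\mathbb R^m_+\ \subseteq\ f(M)+\mathbb R^m_+\ \subseteq\ f(\mathcal A)-\varepsilon e+\mathbb R^m_+ .$$
In all complexity statements, $\varepsilon,\delta\le1/2$.

A set is *semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities. A map is semialgebraic if its graph is.

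**Definition 2.2.** *A family of scalarizations with $d\ge1$ parameters is a semialgebraic function $\psi\colon\mathbb R^d\times\mathbb R^N\to\mathbb R\cup\{+\infty\}$ which is lower semicontinuous in its second argument. We put $v(p):=\min_{x\in X}\psi(p,F(x))$.*

The value $+\infty$ encodes constraints. Thus the $\varepsilon$-constraint method, weighted Chebyshev scalarizations, and programs with parametric right-hand sides are all covered. For (MOP) we use the Pascoletti–Serafini family [21]. Here $d=m-1$, a parameter $p$ is identified with $(p,0)\in\mathbb R^m$, and for $y=(u,w)\in\mathbb R^m\times\mathbb R^q$,
$$\psi(p,y)=\max_j\,(u_j-p_j)\ \text{ if } w\le0,\qquad \psi(p,y)=+\infty\ \text{ otherwise}.\tag{1}$$

We count time on a real random access machine. Unit cost is charged for arithmetic, comparisons, real roots of polynomials of bounded degree, rounding of numbers of size polynomial in $1/(\varepsilon\delta)$, and evaluating $F$ with its derivatives up to order $k-1$ at a point. Consequently, every fixed semialgebraic map can be evaluated in constant time. Constants in $O(\cdot)$ depend on $n$, $N$, $k$, and $\psi$, but not on $F$.

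We use four standard facts; see [9] for the first three and [23] for the last.

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- **(S2)** From a semialgebraic family of nonempty sets one can select a point of each set by a semialgebraic map.
- **(S3)** Let $h\colon\mathbb R^{s}\times\mathbb R\to\mathbb R^\nu$ be semialgebraic. Then there is a semialgebraic function $\iota\colon\mathbb R^{s}\times\mathbb R\to\{1,\dots,J\}$ with the following property. For each $a$, every nonempty set $\{t\mid\iota(a,t)=j\}$ is a point or an open interval, and on each such interval all components of $h(a,\cdot)$ are $C^1$ and monotone. This is a form of $C^1$ cell decomposition.
- **(S4)** For fixed $d$, any $J$ polynomials of bounded degree on $\mathbb R^d$ realize $O(J^d)$ sign vectors.

## 3. The branch-and-bound algorithm with merged scalarizations.

Let $F$ be admissible and let $\psi$ be a family of scalarizations. The algorithm has two internal tolerances $\varepsilon_0,\delta_0\in(0,1]$. Let $L$ be the least positive integer with
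$$n^k2^{-kL}\le\varepsilon_0\qquad\text{and}\qquad 2^{-L}\le\delta_0 .$$
A *box of level $\ell$* is a closed dyadic subcube of $X$ of side length $2^{-\ell}$, where $0\le\ell\le L$. Put $\sigma_\ell:=\max\{n^k2^{-k\ell},\varepsilon_0\}$, so that $\sigma_L=\varepsilon_0$.

### 3.1. Relaxations on a box.

Let $Q$ be a box of level $\ell$ with center $c$, and let $P_Q$ be the Taylor polynomial of $F$ of degree $k-1$ at $c$. By Taylor's theorem, $R_Q:=F-P_Q$ satisfies
$$\|R_Q(x)\|\le\sigma_\ell,\qquad \|R_Q(x)-R_Q(x')\|\le 2^\ell\sigma_\ell\|x-x'\|\qquad(x,x'\in Q).\tag{2}$$
We relax the graph of $F$ over $Q$ to the *tubes*
$$T_Q(\lambda):=\{z=(x,y)\in Q\times\mathbb R^N\mid \|y-P_Q(x)\|\le\lambda\sigma_\ell\}.$$
For $z=(x,y)$ we write $\psi(p,z):=\psi(p,y)$ and $\operatorname{err}(z):=\|y-F(x)\|$. Distances are measured relative to the size of the tube:
$$\chi_Q(z):=\Big(2^\ell(x-c),\ \frac{y-P_Q(x)}{\sigma_\ell}\Big),\qquad d_Q(z,z'):=\|\chi_Q(z)-\chi_Q(z')\| .$$

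**Lemma 3.1.** *Let $z=(x,y)$ and $z'=(x',y')$ belong to $Q\times\mathbb R^N$.*

(i) *If $\operatorname{err}(z)\le\lambda\varepsilon_0$, then $z\in T_Q(\lambda+1)$. If $\ell=L$ and $z\in T_Q(2)$, then $\operatorname{err}(z)\le3\varepsilon_0$.*

(ii) *If $d_Q(z,z')\le\eta$, then $\|x-x'\|\le\eta2^{-\ell}$ and $|\operatorname{err}(z)-\operatorname{err}(z')|\le2\eta\sigma_\ell$.*

*Proof.* Write $y-F(x)=(y-P_Q(x))-R_Q(x)$ and apply (2). □

The relaxed sublevel sets are the compact sets
$$K_Q(p,t):=\{z\in T_Q(5)\mid\psi(p,z)\le t\},\qquad t\in\mathbb R .$$
They increase with $t$. The following notion specifies which parameters may be merged.

**Definition 3.2.** *Let $\eta\in(0,1)$. A map $\kappa$ on the parameters is an $\eta$-key for $Q$ if the following holds. Whenever $\kappa(p)=\kappa(p')$ and $K_Q(p,t)$ meets $T_Q(2)$, there is a $t'$ such that $K_Q(p',t')$ is nonempty and has Hausdorff distance at most $\eta$ from $K_Q(p,t)$ with respect to $d_Q$. Such a $t'$ is called a matching value.*

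### 3.2. Keys with few values.

The sets $K_Q(p,t)$ can depend discontinuously on $p$, and the polynomial $P_Q$ can be arbitrarily degenerate. Rounding $p$ therefore does not give a key. We round the image of $p$ under a suitable bounded map instead, and we construct this map one parameter at a time.

**Lemma 3.3.** *Let $Z\subseteq\mathbb R^\nu$ be nonempty, bounded, and semialgebraic. Let $D\colon\mathbb R^{s}\times\mathbb R\times Z\to[0,1]$ be semialgebraic and $1$-Lipschitz in its last argument with respect to $|\cdot|_1$. Then there is a bounded semialgebraic map $\varphi\colon\mathbb R^s\times\mathbb R\to\mathbb R^{\nu+2}$ such that, for all $a,t,t',\zeta$,*
$$|D(a,t,\zeta)-D(a,t',\zeta)|\le|\varphi(a,t)-\varphi(a,t')|_1 .$$

*Proof.* Define the semialgebraic functions with values in $[0,\infty]$
$$\Delta(a,t,\zeta):=\limsup_{t'\to t}\frac{|D(a,t',\zeta)-D(a,t,\zeta)|}{|t'-t|},\qquad \Delta^*(a,t):=\sup_{\zeta\in Z}\Delta(a,t,\zeta).$$
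For a curve $\zeta(t)$ in $Z$ put $h(t):=(\zeta(t),D(a,t,\zeta(t)))$. The Lipschitz property gives
$$|D(a,t',\zeta(t))-D(a,t,\zeta(t))|\le|h(t')-h(t)|_1 .$$
Hence, wherever $h$ is differentiable,
$$\Delta(a,t,\zeta(t))\le|h'(t)|_1.\tag{3}$$

We first show that, for each $a$, only finitely many $t$ satisfy $\Delta^*(a,t)=\infty$. Otherwise this holds on a bounded open interval $I\neq\emptyset$. By (S2) there are curves $\zeta_\lambda(t)$, semialgebraic in $(\lambda,t)$, with $\Delta(a,t,\zeta_\lambda(t))\ge\lambda$ for $\lambda>0$ and $t\in I$. The corresponding curves $h_\lambda$ are uniformly bounded. By (S3), they are $C^1$ and componentwise monotone on the pieces of a partition of $I$ whose size is bounded independently of $\lambda$. So $\int_I|h_\lambda'|_1\,dt$ is bounded independently of $\lambda$. By (3) this integral is at least $\lambda|I|$, a contradiction.

Now use (S2) to choose $\zeta(a,t)\in Z$ such that $\Delta(a,t,\zeta(a,t))\ge\Delta^*(a,t)/2$ whenever $\Delta^*(a,t)$ is finite. Let $h(a,t)$ be defined as above. Apply (S3) to $h$ together with the indicator function of $\{\Delta^*=\infty\}$, and put $\varphi:=(2h,\iota)$.

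If $\iota(a,t)\ne\iota(a,t')$, the asserted inequality holds because its right-hand side is at least $1$. Otherwise let $t<t'$. Both points lie in one interval of the partition. The indicator function is constant there, so it vanishes by the first step. Thus (3) gives
$$\Delta(a,\tau,\zeta)\le\Delta^*(a,\tau)\le2|\partial_\tau h(a,\tau)|_1$$
for all $\tau\in[t,t']$ and all $\zeta\in Z$. In particular, $D(a,\cdot,\zeta)$ is continuous on $[t,t']$. Being semialgebraic, it is also $C^1$ except at finitely many points. Integration and the monotonicity of the components of $h$ yield
$$|D(a,t,\zeta)-D(a,t',\zeta)|\le2\int_t^{t'}|\partial_\tau h|_1\,d\tau=2|h(a,t)-h(a,t')|_1 .\qquad\square$$

**Lemma 3.4.** *Let $Z$ be as in Lemma 3.3. Let $D\colon\mathbb R^s\times\mathbb R^d\times Z\to[0,1]$ be semialgebraic and $1$-Lipschitz in its last argument with respect to $|\cdot|_1$. Then there is a bounded semialgebraic map $\Phi$ on $\mathbb R^s\times\mathbb R^d$ such that, for all $a,p,p',\zeta$,*
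$$|D(a,p,\zeta)-D(a,p',\zeta)|\le|\Phi(a,p)-\Phi(a,p')|_1 .$$

*Proof.* We use induction on $d$, for all $Z$ simultaneously. The case $d=1$ is Lemma 3.3. For $d>1$ write $p=(\tilde p,t)$ with $t\in\mathbb R$, and apply Lemma 3.3 with $(a,\tilde p)$ in place of $a$. This gives a map $\varphi(a,\tilde p,t)$ with values in a bounded box $W$. For $(\omega,\zeta)\in W\times Z$ define
$$\tilde D(a,\tilde p,(\omega,\zeta)):=\min\Big\{1,\ \inf_{t}\big(D(a,\tilde p,t,\zeta)+|\omega-\varphi(a,\tilde p,t)|_1\big)\Big\}.$$
This function is semialgebraic and $1$-Lipschitz in $(\omega,\zeta)$. By the property of $\varphi$,
$$\tilde D\big(a,\tilde p,(\varphi(a,p),\zeta)\big)=D(a,p,\zeta).$$
Let $\tilde\Phi$ be given by the induction hypothesis for $\tilde D$. Changing first $\tilde p$ and then $\omega$, we obtain
$$|D(a,p,\zeta)-D(a,p',\zeta)|\le|\tilde\Phi(a,\tilde p)-\tilde\Phi(a,\tilde p')|_1+|\varphi(a,p)-\varphi(a,p')|_1 .$$
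So $\Phi:=(\tilde\Phi,\varphi)$ has the required property. □

**Theorem 3.5.** *For every box $Q$ and every $\eta\in(0,1)$ there is an $\eta$-key for $Q$ on $\mathbb R^d$ with $O(\eta^{-d})$ values. These values are integer vectors of bounded length with entries of size $O(1/\eta)$. The key of a parameter and a matching value can each be computed in constant time.*

*Proof.* The map $\chi_Q$ takes $T_Q(5)$ bijectively onto the fixed box $Z:=[-\frac12,\frac12]^n\times[-5,5]^N$. Let the vector $a$ consist of $\sigma_\ell$ and the coefficients of the polynomial $P^a(\xi):=P_Q(c+2^{-\ell}\xi)$. Then $\chi_Q(K_Q(p,t))$ equals
$$K(a,p,t):=\{(\xi,\xi')\in Z\mid\psi(p,P^a(\xi)+\sigma_\ell\xi')\le t\}.$$
This is a single semialgebraic family, which depends neither on $F$ nor on $Q$.

Apply Lemma 3.4, with the $d+1$ parameters $(p,t)$, to
$$D_1(a,p,t,\zeta):=\min\{1,\operatorname{dist}(\zeta,K(a,p,t))\},$$
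where $\operatorname{dist}(\zeta,\emptyset)=\infty$. We obtain a map $\Phi_1(a,p,t)$ with values in a bounded box $W$. Apply the lemma again, with the $d$ parameters $p$, to
$$D_2(a,p,\omega):=\min\{1,\ \inf_t|\omega-\Phi_1(a,p,t)|_1\},\qquad\omega\in W .$$
We obtain a bounded map $\Phi_2(a,p)$ with values in some $\mathbb R^\nu$. Define, componentwise,
$$\kappa(p):=\lfloor\nu\,\Phi_2(a,p)/\eta\rfloor .$$

Suppose that $\kappa(p)=\kappa(p')$ and $K(a,p,t)\neq\emptyset$. Then $|\Phi_2(a,p)-\Phi_2(a,p')|_1<\eta$. For $\omega=\Phi_1(a,p,t)$ we have $D_2(a,p,\omega)=0$, and hence $D_2(a,p',\omega)<\eta$. So there is a $t'$ with $|\Phi_1(a,p,t)-\Phi_1(a,p',t')|_1<\eta$. The functions $D_1(a,p,t,\cdot)$ and $D_1(a,p',t',\cdot)$ therefore differ by less than $\eta$ everywhere. Evaluating them on $K(a,p,t)$ and on $K(a,p',t')$ shows that $t'$ is a matching value. By (S1) and (S2), a matching value can be chosen as a fixed semialgebraic function of $(a,p,p',t,\eta)$.

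It remains to count the keys. For fixed $a$, the key of $p$ is determined by $O(1/\eta)$ statements of the form $\Phi_{2,i}(a,p)\ge j\eta/\nu$. Each is a Boolean combination of a bounded number of polynomial inequalities in $p$ of bounded degree. By (S4) there are $O(\eta^{-d})$ keys. □

### 3.3. Explicit keys from Benson cuts.

The map $\Phi_2$ comes from quantifier elimination. In the twice differentiable setting of [19] there is an elementary substitute, which costs only logarithmic factors.

Let $k=2$ and let $\psi$ be given by (1). Then $P_Q$ is affine and $T_Q(5)$ is a polytope. Consider the relaxed upper image
$$U:=\{o\in\mathbb R^m\mid \text{there is } (x,u,w)\in T_Q(5)\text{ with } w\le0,\ u\le o\}.$$
If $U=\emptyset$, a constant map is a key. Otherwise $U$ is described by a bounded number of facet inequalities $\lambda_i^To\ge b_i$ with $\lambda_i\ge0$ and $\lambda_i^Te=1$. Put
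$$t(p):=\max_i\,(b_i-\lambda_i^Tp),\qquad s_i(p):=\lambda_i^Tp+t(p)-b_i\ge0 .$$
Thus $p+t(p)e$ is the point where the line $p+\mathbb Re$ enters $U$, and the $s_i(p)$ are its slacks.

**Lemma 3.6.** *Let $\beta:=\eta/10$. Then*
$$\kappa(p):=\big(\lfloor\log_{1+\beta}(1+s_i(p)/\sigma_\ell)\rfloor\big)_i$$
*is an $\eta$-key, with matching value $t'=t-t(p)+t(p')$. On $\{\|p\|\le3\}$ it has $O((\eta^{-1}\log(2/\varepsilon_0))^{m-1})$ values.*

*Proof.* Let $\kappa(p)=\kappa(p')$, and let $(x,u,w)\in K_Q(p,t)\cap T_Q(2)$. Then $(x,u-3\sigma_\ell e,w)\in T_Q(5)$, and so $\tau:=t-t(p)\ge3\sigma_\ell$. Equality of the keys gives $s_i(p')+\sigma_\ell\ge(1-\beta)(s_i(p)+\sigma_\ell)$. Hence
$$s_i(p')+\tau\ge(1-\beta)(s_i(p)+\tau)\quad\text{for all } i .$$
This says that
$$o:=\beta^{-1}\big(p'+t'e-(1-\beta)(p+te)\big)$$
belongs to $U$. Choose $z''=(x'',u'',w'')\in T_Q(5)$ with $w''\le0$ and $u''\le o$. For every $z\in K_Q(p,t)$, the point $(1-\beta)z+\beta z''$ lies in $K_Q(p',t')$. Its $d_Q$-distance from $z$ is at most $10\beta=\eta$. The same argument applies with $(p,t)$ and $(p',t')$ exchanged.

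For $\|p\|\le3$ the slacks are $O(1)$. So the key is determined by comparing them with $O(\eta^{-1}\log(2/\varepsilon_0))$ thresholds. Each $s_i$ is the maximum of a bounded number of affine functions of $p\in\mathbb R^{m-1}$, and (S4) gives the count. □

With these keys, all optimization subproblems below are linear programs of bounded size. The time bounds for (MOP) then hold with an additional polylogarithmic factor.

### 3.4. The complete algorithm.

We distribute the tolerances over the levels $\ell=0,\dots,L-1$ by
$$\gamma_\ell:=\frac15\Big(\frac1{(\ell+1)^2}+\frac1{(L-\ell)^2}+\frac1L\Big),\qquad \eta_\ell:=\frac{\gamma_\ell}{6}\min\Big\{\frac{\varepsilon_0}{\sigma_\ell},\ 2^\ell\delta_0\Big\}.\tag{4}$$
The partial sums $\Gamma_\ell:=\sum_{i<\ell}\gamma_i$ are at most $1$.

Let $\mathcal B$ be a nonempty set of boxes of level $L$. The *tree* consists of these boxes and their ancestors. Except in subsection 4.3, $\mathcal B$ contains all boxes of level $L$. On a box of level $\ell$ we use the $\eta_\ell$-key of Theorem 3.5.

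The first procedure passes one scalarization from each class to the children of a box. It recovers solutions of the other scalarizations by small corrections.

**Algorithm 1.** SOLVE$(Q,\mathcal P)$.

INPUT: A box $Q$ of the tree, of level $\ell$, and a list $\mathcal P\subseteq\mathbb R^d$.
OUTPUT: A point $z_Q(p)\in Q\times\mathbb R^N$ for each $p\in\mathcal P$.

1. If $\ell=L$, return for each $p$ a minimizer of $\psi(p,\cdot)$ on $T_Q(2)$ and stop.
2. Group $\mathcal P$ by keys. Choose one representative from each group, and let $\mathcal P'$ be the list of representatives.
3. Call SOLVE$(Q',\mathcal P')$ for every child $Q'$ of $Q$ in the tree.
4. For $p'\in\mathcal P'$, let $z^*(p')$ be a point $z_{Q'}(p')$ with the least value of $\psi(p',\cdot)$. Let $\zeta(p')$ be a point of $\eta_\ell\mathbb Z^{n+N}$ nearest to $\chi_Q(z^*(p'))$.
5. For each $p\in\mathcal P$ with representative $p'$, return a minimizer of $\psi(p,\cdot)$ on
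$$\{z\in T_Q(5)\mid\|\chi_Q(z)-\zeta(p')\|\le2\eta_\ell\}.$$

By (S2), each minimization takes constant time. The rounding in step 4 prevents chains of root extractions from building up over the levels.

The second procedure is the discarding test. For the family (1), a pair $(p,t)$ stands for the point $p+te$, which plays the role of a local upper bound in [19]. Only one pair from each class is passed on.

**Algorithm 2.** TEST$(Q,\mathcal U)$.

INPUT: A box $Q$ of the tree, of level $\ell$, and a list $\mathcal U$ of pairs $(p,t)$.
OUTPUT: A set of points of $Q$.

1. Delete all pairs with $K_Q(p,t)\cap T_Q(2)=\emptyset$. If none remains, discard $Q$ and stop.
2. If $\ell=L$, take one remaining pair and one point $(x,y)\in K_Q(p,t)\cap T_Q(2)$. Output $x$ and stop.
3. Group the pairs by the key of $p$. In each group fix one parameter $p'$, compute for each pair a matching value for $p'$, and keep one pair whose matching value is largest. Let $\mathcal U'$ be the list of kept pairs.
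4. Call TEST$(Q',\mathcal U')$ for every child $Q'$ of $Q$ in the tree.

For (MOP) the two procedures are combined, with $\psi$ given by (1).

**Algorithm 3.** Approximation of (MOP).

INPUT: $\varepsilon_0$, $\delta_0$, $\mathcal B$.
OUTPUT: $\mathcal A_1$, $\mathcal A_2$.

1. Let $\mathcal P:=\{p\in\varepsilon_0\mathbb Z^{m-1}\mid\|p\|\le3\}$.
2. Call SOLVE$(X,\mathcal P)$. Write $z_X(p)=(x_p,y_p)$ and $t_p:=\psi(p,y_p)$. Put $\mathcal A_1:=\{x_p\mid p\in\mathcal P\}$.
3. Let $\mathcal A_2$ be the output of TEST$(X,\{(p,t_p+5\varepsilon_0)\mid p\in\mathcal P\})$.

## 4. Convergence results.

We first bound the running time and then show that merging loses no solutions.

### 4.1. Running time.

**Lemma 4.1.** *Start Algorithm 1 or Algorithm 2 at $X$. Apart from time linear in the length of the initial list, the following bounds hold.*

(i) *Let $\delta_0=\varepsilon_0^{1/k}$. Suppose that the tree has at most $\Lambda2^{\theta\ell}$ boxes of each level $\ell$, where $\theta>0$ is fixed. Then the time is $O(\Lambda(\varepsilon_0^{-\theta/k}+\varepsilon_0^{-d}))$, with an additional factor $L^{d+1}$ if $\theta=kd$.*

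(ii) *Let $d\le n$. Then the time is $O(\varepsilon_0^{-n/k}+\varepsilon_0^{-d}+\delta_0^{-n})$, with an additional factor $L^{d+1}$ if $n\in\{d,kd\}$.*

*Proof.* On a box of level $\ell<L$, radix sort groups the list in time linear in its length plus $O(1/\eta_\ell)$. All other steps take constant time per entry. By Theorem 3.5, each of the at most $2^n$ children receives $O(\eta_\ell^{-d})$ entries. We charge the processing of these entries to the parent. By (4), a box of level $\ell<L$ is then charged
$$O(\eta_\ell^{-d})=O\Big(\gamma_\ell^{-d}\big(1+2^{-kd\ell}\varepsilon_0^{-d}+2^{-d\ell}\delta_0^{-d}\big)\Big).\tag{5}$$

Put $G(\beta):=\sum_{\ell<L}2^{\beta\ell}\gamma_\ell^{-d}$. The number $\gamma_\ell^{-1}$ is bounded by each of $5(L-\ell)^2$, $5(\ell+1)^2$, and $5L$. These three bounds give, respectively,
$$G(\beta)=O(2^{\beta L})\ \ (\beta>0),\qquad G(\beta)=O(1)\ \ (\beta<0),\qquad G(0)=O(L^{d+1}).$$

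In case (i), the last term in (5) is at most the sum of the other two. The total is therefore $O(\Lambda G(\theta)+\Lambda\varepsilon_0^{-d}G(\theta-kd))$. In case (ii), the total is
$$O\big(G(n)+\varepsilon_0^{-d}G(n-kd)+\delta_0^{-d}G(n-d)\big).$$
Both assertions now follow from $2^{-kL}\le\varepsilon_0$, $2^{-L}\le\delta_0$, and $2^L=O(\varepsilon_0^{-1/k}+\delta_0^{-1})$. □

### 4.2. Correctness.

We call $\bar x\in X$ *protected* if $\mathcal B$ contains every box of level $L$ that has a point within distance $\delta_0$ of $\bar x$. An *$\ell$-witness* for $\bar x$ is a point $z=(x,y)\in X\times\mathbb R^N$ with
$$\|x-\bar x\|\le\Gamma_\ell\delta_0\qquad\text{and}\qquad\operatorname{err}(z)\le\Gamma_\ell\varepsilon_0 .$$
In particular, $(\bar x,F(\bar x))$ is a $0$-witness.

Let $\bar x$ be protected, and let $z$ be an $\ell$-witness whose first component lies in a box $Q$ of level $\ell$. Lemma 3.1 and (4) give the following two properties.

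- **(W1)** We have $z\in T_Q(2)$.
- **(W2)** If $\ell<L$ and $z'=(x',y')\in T_Q(5)$ satisfies $d_Q(z,z')\le2\eta_\ell$, then $z'$ is an $(\ell+1)$-witness. Moreover, $x'$ lies in a child of $Q$ that belongs to the tree.

**Lemma 4.2.** *Algorithm 1 is well defined. The points $(x_p,y_p)=z_X(p)$ satisfy $\|y_p-F(x_p)\|\le4\varepsilon_0$, and $\psi(p,y_p)\le\psi(p,F(\bar x))$ for every protected $\bar x$.*

*Proof.* Fix a protected $\bar x$, if there is one. We prove two statements for every call on a box $Q$ of level $\ell$, by downward induction on $\ell$:

- (a) $\operatorname{err}(z_Q(p))\le(3+\Gamma_L-\Gamma_\ell)\varepsilon_0$;
- (b) $\psi(p,z_Q(p))\le\psi(p,z)$ for every $\ell$-witness $z$ for $\bar x$ in $Q\times\mathbb R^N$.

For $\ell=L$, they follow from Lemma 3.1(i) and (W1).

Let $\ell<L$, let $p'$ be the representative of $p$, and put $z^*:=z^*(p')$. By induction $\operatorname{err}(z^*)\le4\varepsilon_0$, and so $z^*\in T_Q(5)$. The compact set in step 5 contains all points of $T_Q(5)$ within $d_Q$-distance $\eta_\ell$ of $z^*$. In particular, it is nonempty and the minimum is attained. All its points are within $d_Q$-distance $3\eta_\ell$ of $z^*$. Hence the error grows by at most $6\eta_\ell\sigma_\ell\le\gamma_\ell\varepsilon_0$, which proves (a).

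For (b) we may assume that $t:=\psi(p,z)$ is finite. By (W1), $K_Q(p,t)$ meets $T_Q(2)$, so there is a matching value $t'$ for $p'$. Choose $z'\in K_Q(p',t')$ with $d_Q(z,z')\le\eta_\ell$. By (W2) and the induction hypothesis,
$$\psi(p',z^*)\le\psi(p',z')\le t' .$$
Thus $z^*\in K_Q(p',t')$. Using the matching in the other direction, we find a point of $K_Q(p,t)$ within $d_Q$-distance $\eta_\ell$ of $z^*$. This point is feasible in step 5, and so $\psi(p,z_Q(p))\le t$.

The lemma is the case $\ell=0$. □

**Lemma 4.3.** *Start Algorithm 2 with $X$ and a list $\mathcal U$.*

(i) *For every output point $x$ there are $(p,t)\in\mathcal U$ and $y$ with $\|y-F(x)\|\le3\varepsilon_0$ and $\psi(p,y)\le t$.*

(ii) *If $\bar x$ is protected and $\psi(p,F(\bar x))\le t$ for some $(p,t)\in\mathcal U$, then some output point is within distance $2\delta_0$ of $\bar x$.*

*Proof.* Every list that occurs is a sublist of $\mathcal U$. So (i) follows from Lemma 3.1(i).

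For (ii) we show that on each level $\ell$ there is a call on a box $Q$ with the following property: its list contains a pair $(p,t)$ such that $K_Q(p,t)$ contains an $\ell$-witness $z$. This holds for $\ell=0$. Suppose that it holds for some $\ell<L$. By (W1), the pair survives step 1. Let $(p^*,t^*)$ be the pair kept from its group, and let $t'\le t''$ be the matching values of these two pairs.

The point $z$ is within $d_Q$-distance $\eta_\ell$ of a point of $K_Q(p',t')\subseteq K_Q(p',t'')$. That point is within $d_Q$-distance $\eta_\ell$ of some $z'\in K_Q(p^*,t^*)$. By (W2), $z'$ is an $(\ell+1)$-witness over a child $Q'$ in the tree. By (W1) it belongs to $K_{Q'}(p^*,t^*)$. This completes the induction.

On level $L$, the box containing the witness outputs a point. Its distance from $\bar x$ is at most $\delta_0+2^{-L}\le2\delta_0$. □

We can now state the general result.

**Theorem 4.4.** *Fix $n$, $k$, and a family $\psi$ of scalarizations with $d$ parameters. Given an admissible $F$ and a finite list $\mathcal P\subseteq\mathbb R^d$, one can compute for all $p\in\mathcal P$ points $x_p\in X$ and $y_p\in\mathbb R^N$ with*
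$$\|y_p-F(x_p)\|\le\varepsilon\qquad\text{and}\qquad\psi(p,y_p)\le\min_{x\in X}\psi(p,F(x))$$
*in total time*
$$O\big(|\mathcal P|+\varepsilon^{-n/k}+\varepsilon^{-d}\big).$$
*If $n=kd$, the last two terms carry an additional factor $\log^{d+1}(1/\varepsilon)$.*

*Proof.* Take $\varepsilon_0=\varepsilon/4$, $\delta_0=\varepsilon_0^{1/k}$, and all boxes of level $L$. Every point of $X$ is then protected. Apply Lemma 4.2 and Lemma 4.1(i) with $\theta=n$. □

In particular, if $\psi(p,\cdot)$ is finite and $1$-Lipschitz, then $x_p$ is an $\varepsilon$-optimal global solution of the scalarization with parameter $p$. We now return to (MOP).

**Lemma 4.5.** *Suppose that all efficient points are protected. Then the set $\mathcal A_1$ of Algorithm 3 is a $5\varepsilon_0$-front. If $q=0$, then $\mathcal A_2$ is a $(9\varepsilon_0,2\delta_0)$-efficient set.*

*Proof.* For the family (1), the value $v(p)$ is finite and is attained at an efficient point. So Lemma 4.2 gives
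$$t_p\le v(p),\qquad f(x_p)\le p+(t_p+4\varepsilon_0)e,\qquad g(x_p)\le4\varepsilon_0e .\tag{6}$$
The definition of $v(p)$ also implies the following.

$(*)$ If $f(\hat x)\le p+(v(p)+\lambda)e$ and $\lambda'>\lambda$, then no $x\in M$ satisfies $f(x)\le f(\hat x)-\lambda'e$.

Together with (6), this proves properties (a) and (c) of a $5\varepsilon_0$-front.

For $x\in M$, round the entries of $f(x)-f_m(x)e$ up to multiples of $\varepsilon_0$. This gives a $p\in\mathcal P$ with
$$f(x)\le p+f_m(x)e\le f(x)+\varepsilon_0e .\tag{7}$$
Then $v(p)\le f_m(x)$, and (6) yields $f(x_p)\le f(x)+5\varepsilon_0e$. This is property (b).

Next let $x$ be efficient, and let $p$ be as in (7). We have $f_m(x)\le v(p)+\varepsilon_0$. Indeed, otherwise a minimizer $x'$ for $v(p)$ would satisfy $f(x')\le p+v(p)e<f(x)$. Hence
$$\psi(p,F(x))\le v(p)+\varepsilon_0 .\tag{8}$$

Now let $q=0$. Then $x_p$ is feasible, and (6) gives $v(p)\le t_p+4\varepsilon_0$. By (8) and Lemma 4.3(ii), every efficient point is within distance $2\delta_0$ of $\mathcal A_2$. By Lemma 4.3(i), every $\hat x\in\mathcal A_2$ satisfies $f(\hat x)\le p+(v(p)+8\varepsilon_0)e$ for some $p$. By $(*)$ it is $9\varepsilon_0$-efficient. □

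**Theorem 4.6.**

(i) *An $\varepsilon$-front of* (MOP) *can be computed in time $O(\varepsilon^{-n/k}+\varepsilon^{-(m-1)})$, with an additional factor $\log^m(1/\varepsilon)$ if $n=k(m-1)$.*

(ii) *If $q=0$ and $m-1\le n$, an $(\varepsilon,\delta)$-efficient set can be computed in time $O(\varepsilon^{-n/k}+\varepsilon^{-(m-1)}+\delta^{-n})$, with an additional factor $\log^m(1/(\varepsilon\delta))$ if $n\in\{m-1,k(m-1)\}$.*

*Proof.* Run Algorithm 3 with all boxes of level $L$. For (i) take $\varepsilon_0=\varepsilon/5$ and $\delta_0=\varepsilon_0^{1/k}$. For (ii) take $\varepsilon_0=\varepsilon/9$ and $\delta_0=\delta/2$. As $|\mathcal P|=O(\varepsilon_0^{-(m-1)})$, Lemmas 4.1 and 4.5 give the result. □

### 4.3. Adaptivity.

In practice, branch-and-bound methods gain by discarding most of the box early. Merging is compatible with this. The following assumption is a multiobjective version of the near-optimality dimension [17].

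**Theorem 4.7.** *Let $q=0$, and fix $\theta>0$. Suppose that, for every $r\in(0,1]$, the set of $r^k$-efficient points can be covered by $\Lambda r^{-\theta}$ cubes of side length $r$. Then an $\varepsilon$-front and an $(\varepsilon,\varepsilon^{1/k})$-efficient set can be computed in time*
$$O\big(\Lambda(\varepsilon^{-\theta/k}+\varepsilon^{-(m-1)})\big),$$
*up to a polylogarithmic factor. The algorithm does not need to know $\Lambda$ or $\theta$.*

*Proof.* We run Algorithm 3 in stages $j=0,1,\dots$, and stop after the first stage with $2^{-kj}\le\varepsilon$. Stage $j$ uses $\varepsilon_0=2^{-k(j+1)}/9$ and $\delta_0=\varepsilon_0^{1/k}$, so that $L=j+O(1)$. Stage $0$ uses all boxes of level $L$. Stage $j\ge1$ uses the boxes of level $L$ that have a point within distance $2^{-(j-1)}+\delta_0$ of the set $\mathcal A_2$ from stage $j-1$.

By induction and Lemma 4.5, all efficient points are protected in every stage. Hence stage $j$ returns a $2^{-kj}$-front and a $(2^{-kj},2^{-j})$-efficient set.

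Let $j\ge1$ and $\ell\le L$, and put $r:=\max\{2^{-\ell},2^{-(j-1)}\}=O(2^{-\ell})$. Every box of level $\ell$ in the tree is within distance $O(2^{-\ell})$ of a point from the previous stage, and that point is $r^k$-efficient. So there are $O(\Lambda2^{\theta\ell})$ such boxes. The tree can be built in time $O(L)$ per point of the previous stage. Apply Lemma 4.1(i) and sum over the stages. □

## 5. Handling of constraints.

Theorem 4.6(i) allows arbitrary admissible constraints, but its points may violate them by $\varepsilon$. Exact feasibility can be restored under the following assumption.

**(C)** The components of $g$ are convex, and we know a point $x^\circ\in X$ and a fixed $\rho\in(0,1]$ with $g(x^\circ)\le-\rho e$.

Let $x\in X$ satisfy $g(x)\le\lambda e$ with $0\le\lambda\le\rho$. By convexity, the *repaired point* $\tilde x:=x+(\lambda/\rho)(x^\circ-x)$ belongs to $M$. Moreover,
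$$\|\tilde x-x\|\le\lambda/\rho,\qquad\|f(\tilde x)-f(x)\|\le n\lambda/\rho .\tag{9}$$

**Theorem 5.1.** *Under assumption* (C), *part* (i) *of Theorem 4.6 holds with an $\varepsilon$-front contained in $M$, and part* (ii) *holds without the restriction $q=0$. The constants also depend on $\rho$.*

*Proof.* For (i), compute an $\varepsilon'$-front with $\varepsilon'=\rho\varepsilon/(3n)\le\varepsilon/3$, and repair its points. By (9) their objective values change by at most $\varepsilon/3$. So the result is an $\varepsilon$-front.

For (ii), take $\varepsilon_0=\rho\min\{\varepsilon,\delta\}/(16n)$ and $\delta_0=\delta/4$. Applying (9) to $x_p$ and using (6) gives $v(p)\le t_p+(4+4n/\rho)\varepsilon_0$. In step 3 of Algorithm 3 we therefore use the pairs $(p,\,t_p+(5+4n/\rho)\varepsilon_0)$. By (8) and Lemma 4.3(ii), every efficient point is within distance $2\delta_0$ of an output point.

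By Lemma 4.3(i), an output point can be repaired with $\lambda=3\varepsilon_0$. This moves it by at most $3\varepsilon_0/\rho\le\delta/2$. The repaired point satisfies
$$f(\tilde x)\le p+\big(v(p)+(8+7n/\rho)\varepsilon_0\big)e$$
for some $p$. As $(8+7n/\rho)\varepsilon_0<\varepsilon$, it is $\varepsilon$-efficient by $(*)$. The time bound follows from Lemma 4.1(ii), because $m-1\le n$. □

## 6. Optimality of the running time.

Put $\mu:=\min\{m-1,n\}$. If $m-1>n$, a grid search is faster than Algorithm 3.

**Lemma 6.1.** *Up to polylogarithmic factors, an $\varepsilon$-front can be computed in time $O(\varepsilon^{-n})$. If $q=0$ or* (C) *holds, an $(\varepsilon,\delta)$-efficient set can be computed in time $O(\varepsilon^{-n}+\delta^{-n})$, up to such factors.*

*Proof.* Let $h=\varepsilon/(3n)$ in the first case and $h=\min\{\delta,\varepsilon/(3n)\}$ in the second. We form a set $Y$ of $O(h^{-n})$ points such that every $x\in M$ has a point $x^Y\in Y$ within distance $h$. Then $\|F(x^Y)-F(x)\|\le\varepsilon/3$.

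In the first case, $Y$ consists of the points of a grid of spacing at most $h$ that satisfy $g\le(\varepsilon/3)e$. In the second case we need $Y\subseteq M$. For $q=0$ the grid itself serves. Under (C), take a grid of spacing at most $h':=\rho h/(2n)$, and repair those of its points that satisfy $g\le nh'e$.

Output those $\hat x\in Y$ for which no $x'\in Y$ satisfies $f(x')\le f(\hat x)-(\varepsilon/2)e$. This takes time $O(|Y|\log^m(2|Y|))$ by orthogonal range searching [3].

Following a chain of such dominations from $x^Y$ proves property (b) of Definition 2.1. If $x\in M$ satisfied $f(x)\le f(\hat x)-\varepsilon e$, then $x^Y$ would exclude $\hat x$ from the output. This proves (c). Finally, in the second case, $x^Y$ is output for every efficient $x$, since otherwise some $x'\in Y\subseteq M$ would satisfy $f(x')<f(x)$. □

The lower bounds use standard constructions; the first goes back to [18].

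**Lemma 6.2.** *Let $q=0$.*

(i) *Every deterministic algorithm for $\varepsilon$-fronts or for $(\varepsilon,\delta)$-efficient sets needs $\Omega(\varepsilon^{-n/k})$ evaluations on some admissible $f$.*

(ii) *For some admissible $f$, every $\varepsilon$-front has $\Omega(\varepsilon^{-\mu})$ points.*

(iii) *For $f=0$, every $(\varepsilon,\delta)$-efficient set has $\Omega(\delta^{-n})$ points.*

*Proof.* (i) Fix a smooth function $\phi$ supported in $(-\frac12,\frac12)^n$, with $\phi(0)>0$ and all derivatives of orders $0,\dots,k$ bounded by $1$. Put $r:=(2\varepsilon/\phi(0))^{1/k}$, and let $\varepsilon$ be so small that $r\le1$. Run the algorithm on $f=0$, and let $\hat x$ be an output point.

Suppose that it makes fewer than $\lfloor1/r\rfloor^n-1$ evaluations. Then some open cube in $X$, of side length $r$ and with center $c$, contains neither $\hat x$ nor an evaluation point. The admissible map $f(x)=-r^k\phi((x-c)/r)\,e$ produces the same run. But it satisfies $f(c)=f(\hat x)-2\varepsilon e$, so the output is incorrect.

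(ii) Let $f_j(x)=x_j$ for $j\le\mu$, and let $f_j(x)=-(x_1+\dots+x_\mu)/\mu$ for $j>\mu$. Then $f(\hat x)\le f(x)+\varepsilon e$ implies $|\hat x_j-x_j|\le2\mu\varepsilon$ for all $j\le\mu$. So the projection of an $\varepsilon$-front is a $2\mu\varepsilon$-net of $[0,1]^\mu$.

(iii) For $f=0$, every point of $X$ is efficient. □

Combining Theorem 4.6(i) with Lemmas 6.1 and 6.2 gives the main result on (MOP).

**Theorem 6.3.** *Fix $n\ge1$, $m\ge2$, $k\ge1$, and $q\ge0$. In the model of section 2, the optimal worst-case time of deterministic algorithms that compute an $\varepsilon$-front for admissible data is*
$$\Theta\big(\varepsilon^{-n/k}+\varepsilon^{-\min\{m-1,n\}}\big).$$
*If $n=k(m-1)$ or $n<m-1$, this holds up to a polylogarithmic factor.*

*Proof.* The upper bound is Theorem 4.6(i) for $m-1\le n$ and Lemma 6.1 for $m-1>n$. The lower bound is Lemma 6.2(i) and (ii), with $g$ a negative constant if $q>0$. □

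If $q=0$ or (C) holds, our bound for $(\varepsilon,\delta)$-efficient sets is $O(\varepsilon^{-n/k}+\varepsilon^{-\mu}+\delta^{-n})$ up to logarithms. By Lemma 6.2, it is optimal up to logarithms whenever $n\ge k\mu$ or $\delta^n\le\varepsilon^\mu$.

## 7. Conclusions.

For smooth problems of fixed dimension, the worst-case cost of approximating the whole nondominated set is that of one global optimization plus that of writing the answer, up to logarithms in the cases named in Theorem 6.3. To reach this bound, we subdivide the boxes and at the same time thin out the reference points that each box carries. For twice differentiable data the thinning rule is explicit: two reference points are merged when their slacks with respect to the facets of the relaxed upper image nearly agree.

The constants grow at least exponentially with $n$, and the keys of Theorem 3.5 are not meant to be implemented. We have not tested the linear programming version of subsection 3.3 numerically. Two theoretical questions remain open. One is whether the logarithmic factor for $n=k(m-1)$ is needed. The other is whether the term $\varepsilon^{-\mu}$ is needed for $(\varepsilon,\delta)$-efficient sets in the range where it dominates.
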